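# DC Microgrids with Nested Nonlinear Distributed Control: Sharp Limits on Unequal Ratings for Local Stability Without Permanent Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested nonlinear distributed control keeps the converter voltages of a DC microgrid within limits while sharing the load in proportion to the ratings. Its stability certificates rely on leakage terms that bias this sharing. This paper asks how unequal the ratings may be when no such leakage is required. We answer the question for local exponential stability under a sufficiently slow inner loop, over all networks with RL lines and impedance and current loads. With at most four generators, all ratings and gains are admissible, and with five or more they are not. With $n$ generators and unrestricted gains, the critical ratio of largest to smallest rating is $1+(4+o(1))/\sqrt n$ as $n\to\infty$. If the effective integrator gains, including saturation slopes, differ by at most a factor $\delta$, the critical ratio over all sizes is $1+(2\pi^2+o(1))/\ln\delta$ as $\delta\to\infty$. Radial networks attain both constants.

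**Index Terms:** Nonlinear nested control, scalability, proportional current sharing, M-matrices.

## I. Introduction

An expandable DC microgrid must accept distributed generators (DGs) of different capacities without a redesign of its controllers. The nested controller of [2] is attractive for this purpose. A distributed outer loop estimates the average per-unit current. A decentralized integrator tracks this estimate through a hyperbolic tangent, which enforces the voltage limits.

### A. Literature Review and Research Gap

Global exponential stability certificates have been given for modified versions of this controller, under fast communication [3], slow communication [4], and a slow inner loop [1]. An AC counterpart is analyzed in [5]. Each of these works adds damping that acts during normal operation. In [1], the leakage is raised until a Geršgorin test succeeds, at the expense of exact sharing. These conditions are only sufficient, so they do not show when the leakage prevents an actual instability.

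Unequal ratings are a known difficulty for other controllers. Tucci et al. [6] prove stability of a linear consensus scheme for equal ratings or under a commutation condition, and give an unstable example otherwise. The closest work in matrix theory concerns rank-one perturbations of M-matrices [7], [8]. In particular, Anehila and Ran [8] study the zeros of $w^\top(s\mathbb I+M)^{-1}v$ for an irreducible singular M-matrix $M$ and nonnegative vectors with $w^\top v\neq0$. These zeros are stable up to dimension three, but need not be in dimension four.

To our knowledge, the rating heterogeneity that the nested controller tolerates has not been determined.

### B. Contributions

We retain the time-scale separation of [1] and study local stability over all networks and all monotone leakages, including zero leakage.

- Every equilibrium with at most four DGs is stable, and four is the largest number with this property (Theorem 2).
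- Two stability certificates are derived that use no line or load parameters (Theorem 3).
- Both certificates are asymptotically sharp, including their constants (Theorem 4).

The positive results are local, and the required time-scale separation may depend on the microgrid. The negative results exclude local and global certificates alike.

Section II presents the model and Section III the stability analysis. Section IV gives tuning rules, Section V applies the results to the benchmark of [1], and Section VI concludes.

## II. System Modeling and Control Framework

We write $\jmath$ for the imaginary unit, $\mathbf 1$ for the all-ones vector, and $\Pi=\mathbb I-\mathbf 1\mathbf 1^\top/n$. The *spread* of a positive vector is its largest entry divided by its smallest.

Below, an *M-matrix* has nonpositive off-diagonal entries and positive principal minors. We use the following standard facts [9]. Its inverse is nonnegative. Its Schur complements are M-matrices, and shrinking its off-diagonal entries toward zero preserves the class. Its principal minors satisfy $m_{I\cup\{i\}}\le m_im_I$.

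Consider $n$ DGs with rated currents $r_i>0$, and let $\Lambda=\mathrm{diag}(1/r_i)$. The closed loop is

$$
\begin{aligned}
L^{\mathcal G}\dot I^{\mathcal G}&=\omega(v)-\beta^{\mathcal G}V^{\mathcal N}-R^{\mathcal G}I^{\mathcal G},\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta^{\mathcal E}V^{\mathcal N}-R^{\mathcal E}I^{\mathcal E},\\
C^{\mathcal N}\dot V^{\mathcal N}&=\beta^{\mathcal E\top}I^{\mathcal E}+\beta^{\mathcal G\top}I^{\mathcal G}-G^{\rm cte}V^{\mathcal N}-I^{\rm cte},\\
\varepsilon^{-1}\tau\dot v&=-\Gamma(v)+\mathcal K(\lambda-\Lambda I^{\mathcal G}),\\
\tau_p\dot\lambda&=\Lambda I^{\mathcal G}-\lambda-\mathcal L\zeta-k_c\mathcal L\lambda,\\
\tau_d\dot\zeta&=\mathcal L\lambda ,
\end{aligned}\tag{1}
$$

where $\omega(v_i)=V^*+\Delta\tanh(v_i/\Delta)$. The superscripts $\mathcal G,\mathcal E,\mathcal N$ refer to DGs, lines and load buses. The incidence matrix $\beta^{\mathcal G}$ attaches each DG to one bus, and $\beta^{\mathcal E}$ describes the lines. The parameter $\varepsilon>0$ sets the speed of the inner loop.

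System (1) is the model of [1] without the terms $\mu$ and $\mathcal B_\zeta$, which were added there for the Lyapunov argument.

**Assumption 1.** All inductance, resistance, capacitance, conductance, gain and time-constant matrices are positive diagonal, and $k_c>0$. The communication Laplacian $\mathcal L$ is undirected and connected. Each leakage function $\Gamma_i(v_i)$ is nondecreasing, with $\Gamma_i(0)=0$.

This covers the leakage $\rho(v_i)v_i+\mathcal B_i^vv_i$ of [1] for every $\mathcal B_i^v\ge0$, the dead-zone leakage of [5], and $\Gamma=0$.

**Assumption 2.** At each equilibrium considered, $\Gamma$ is $C^1$ near $\bar v$. Either some $\Gamma_i'(\bar v_i)$ is positive, or $\Gamma$ vanishes near $\bar v$. In the second case, the leakage is called *inactive*.

Both assumptions hold throughout the paper.

## III. System Steady State and Stability

### A. Equilibrium Analysis

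For frozen $v$, the remaining equations have the steady state

$$
I^{\mathcal G}=Y\omega(v)+I_0,\qquad \lambda=(\mathbb I-\Pi)\Lambda I^{\mathcal G}.
$$

Here $Y$ is the Kron-reduced conductance matrix. It is symmetric positive definite, with off-diagonal entries $-y_{ik}\le0$ and row sums $g_i\ge0$ [10]. An equilibrium satisfies $\Gamma(\bar v)=-\mathcal K\Pi\Lambda\bar I^{\mathcal G}$, so sharing is exact precisely when $\Gamma(\bar v)=0$.

The quantity $\mathbf 1^\top\tau_d\zeta$ is conserved. With inactive leakage, $\mathbf 1^\top(\varepsilon^{-1}\mathcal K^{-1}\tau v+\tau_p\lambda)$ is also conserved near the equilibrium. Define the *effective gains* and leakage rates

$$
d_i=\mathcal K_i\,\omega'(\bar v_i)/\tau_i>0,\qquad S_i=\Gamma_i'(\bar v_i)/\tau_i\ge0 .
$$

**Definition 1.** An equilibrium is *stable* if, for all sufficiently small $\varepsilon$, it is locally exponentially stable on the level set of these conserved quantities. It is *unstable* if, for all sufficiently small $\varepsilon$, its Jacobian has an eigenvalue with positive real part.

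**Definition 2.** Let $\kappa_n$ be the supremum of all $\kappa\geq 1$ such that every equilibrium of every $n$-DG microgrid with rating spread at most $\kappa$ is stable. Define $\kappa(\delta)$ in the same way, over microgrids of all sizes and equilibria at which $d$ has spread at most $\delta$.

### B. Singular Perturbation Analysis

For $z\in\mathbb C^n$ with $\operatorname{Re}z_i\ge0$, define $x$ and $F$ by

$$
(\mathrm{diag}(z)+Y)x=r,\qquad F(z)=\sum_i\frac{z_ix_i}{r_i}.\tag{2}
$$

The matrix is invertible because its Hermitian part is positive definite.

**Theorem 1 (Reduced Problem).** *Let $z_i(s)=r_i(s+S_i)/d_i$. If $F(z(s))\ne0$ whenever $\operatorname{Re}s\ge0$ and $z(s)\ne0$, the equilibrium is stable. If $F(z(s))=0$ for some $\operatorname{Re}s>0$, it is unstable.*

*Proof.* The fast subsystem is a cascade of the circuit and the outer loop. The circuit strictly dissipates its stored energy. In the unforced outer loop, $\frac12(\lambda^\top\tau_p\lambda+\zeta^\top\tau_d\zeta)$ has derivative $-\lambda^\top(\mathbb I+k_c\mathcal L)\lambda$, and $\lambda\equiv0$ forces $\mathcal L\zeta=0$. By LaSalle's principle, the fast subsystem is Hurwitz on $\mathbf 1^\top\tau_d\zeta=0$.

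By [11, Ch. 2], the fast eigenvalues converge to those of this subsystem as $\varepsilon\to0$. The other $n$ eigenvalues, divided by $\varepsilon$, converge to those of the reduced Jacobian. Conjugation by $\tau^{-1}\mathcal K$ brings that Jacobian to the form $-(S+\Pi M)$, where $S=\mathrm{diag}(S_i)$ and $M=\Lambda Y\mathrm{diag}(d)$. The rank-one determinant formula gives

$$
\frac{\det(s\mathbb I+S+\Pi M)}{\det(s\mathbb I+S+M)}
=\frac1n\mathbf 1^\top(s\mathbb I+S)(s\mathbb I+S+M)^{-1}\mathbf 1=\frac{F(z(s))}{n}.
$$

It remains to consider $z(s)=0$, which means $S=0$ and $s=0$. This zero is simple, because $F(z(s))/s\to\sum_i(Y^{-1}r)_i/d_i>0$. It therefore corresponds to the exact zero eigenvalue of the second conserved quantity, and is removed on the level set. ∎

**Lemma 1 (Realization).** *Let $Y_0$ be the conductance matrix of a connected resistive network with $n$ buses and a resistor to ground. Suppose that, for $Y=Y_0$, $S=0$ and some $r,d>0$, the function $F(z(s))$ has a zero with $\operatorname{Re}s>0$. Then, for any leakage satisfying Assumption 2 at $\bar v=0$, some microgrid with these ratings and effective gains has an unstable equilibrium with exact sharing.*

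*Proof.* Attach one DG to each bus through a small $R^{\mathcal G}$ and add small load conductances, so that $Y$ is close to $Y_0$. Choose $I^{\rm cte}$ so that $I^{\mathcal G}=r/2$ at $v=0$. This gives an equilibrium with exact sharing. Take $\tau_i=T$ and $\mathcal K_i=Td_i$ with $T$ large, so that $S$ is close to zero. The unstable eigenvalue persists by continuity. ∎

### C. The Critical Number of Generators

**Theorem 2 (Four Generators).** *$\kappa_n=\infty$ if and only if $n\le4$.*

*Proof.* **Instability for $n\ge5$.** Take a path whose bus $k$ is joined to bus $k+1$ by the conductance $\beta^{-k}$, with bus $n+1$ being ground. Let $r_k=\alpha^{-k}$ and $d_k=r_k\beta^k$. As $\beta\to0$, the matrix $\Lambda Y\mathrm{diag}(d)$ tends to the bidiagonal matrix $M$ with diagonal $1$ and subdiagonal $-\alpha$. For this matrix,

$$
\mathbf 1^\top(s\mathbb I+M)^{-1}\mathbf 1=\sum_{k=0}^{n-1}\frac{(n-k)\alpha^k}{(s+1)^{k+1}} .
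$$

The zeros are $s=\alpha u-1$, where $u$ is a root of $\sum_k a_ku^{n-1-k}$ with $a_k=n-k$. The third Hurwitz determinant of this polynomial is

$$
a_1(a_2a_3-a_1a_4)-a_0(a_3^2-a_1a_5)=2(n-1)-4n<0 .
$$

Hence some root has $\operatorname{Re}u>0$. Choose $\alpha$ large, then $\beta$ small, and apply Lemma 1.

**Stability for $n\le4$.** Put $w_i=z_i/r_i$ and $M=\Lambda Y$. By conjugation we may assume $\operatorname{Im}s\ge0$, so each $w_i$ lies in the closed first quadrant $Q$. It suffices to prove that, for every M-matrix $M$ of order $n\le4$,

$$
p(w)=\sum_iw_i\big[\mathrm{adj}(\mathrm{diag}(w)+M)\mathbf 1\big]_i\ne0\qquad\text{on }Q^n\setminus\{0\}.
$$

Give the arc $i\to j$ the weight $e_{ij}=-M_{ji}\ge0$. The $(j,i)$ entry of the adjugate is a sum over simple paths from $i$ to $j$. Each path contributes its weight times the principal minor on the unvisited vertices [12]. Thus $p$ is affine in each variable, $p(0)=0$, and all its other coefficients are positive. We include $\infty$ in $Q$ and in its boundary, with $w_i=\infty$ meaning that the coefficient of $w_i$ is taken.

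*Step 1: all coordinates on the boundary of $Q$.* Suppose that $q$ coordinates are positive imaginary and the others lie in $[0,\infty]$. After rescaling the columns of $M$, the imaginary ones all equal $s=\jmath$. As a polynomial in $s$, $p$ has degree $q$, a nonnegative constant term, and positive remaining coefficients.

For $q=0$ it is positive. For $q\in\{1,2\}$ its imaginary part is positive. For $q=n=3$ its real part is negative. The two remaining cases lead to a cubic $\sum p_ls^l$, and it suffices to show $p_2p_1>p_3p_0$.

*Case $q=n=4$.* Let $i,j,k,l$ denote distinct indices, with each distinct term summed once. Put

$$
T_1=\sum m_i,\quad T_2=\sum m_{ij},\quad P_1=\sum e_{ij},\quad P_2=\sum e_{ij}e_{jk},\quad U=\sum e_{ij}(m_k+m_l).
$$

The cubic $p/s$ has $p_3=4$, $p_2=3T_1+P_1$, $p_1=2T_2+U+P_2$, and

$$
p_0=\sum m_{ijk}+\sum e_{ij}m_{kl}+\sum e_{ij}e_{jk}m_l+\sum e_{ij}e_{jk}e_{kl}.
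$$

The minor inequality and the AM–GM inequality give

$$
4\sum m_{ijk}<6T_1T_2,\qquad 4\sum e_{ij}m_{kl}\le T_1U,\qquad 4\sum e_{ij}e_{jk}m_l\le3T_1P_2+P_1U .
$$

After relabeling indices, we also have

$$
4\sum e_{ij}e_{jk}e_{kl}\le\sum e_{jk}(e_{ij}+e_{kl})^2=\sum e_{ij}e_{jk}(e_{ij}+e_{jk}+e_{kl}+e_{li})\le P_1P_2 .
$$

Adding these four bounds yields $4p_0<p_2p_1$.

*Case $q=3$, $n=4$.* Let $w_4\in[0,\infty]$, and put

$$
\vartheta=\frac{w_4}{w_4+m_4}\le1,\qquad u_i=\frac{e_{4i}}{w_4+m_4},\qquad b_i=1+u_i,\qquad c_i=\vartheta e_{i4}.
$$

Eliminating $x_4$ gives $F=\vartheta+\sum_{i\le3}(s+c_i)x_i$ with $(s\mathbb I+M')x=b$, where the Schur complement $M'$ is an M-matrix. For the rest of this case, $e$ and $m$ refer to $M'$. The elimination adds $e_{i4}u_j$ to the arc $i\to j$, so

$$
e_{ij}\ge c_iu_j.\tag{3}
$$

Let $\sum'$ run over the permutations $(i,j,k)$ of $(1,2,3)$. The cubic $\det(s\mathbb I+M')F$ has coefficients

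$$
\begin{aligned}
p_3&=\vartheta+b_1+b_2+b_3,\\
p_2&=\textstyle\sum_i[(p_3-b_i)m_i+b_ic_i]+\sum'b_ie_{ij},\\
p_1&=\textstyle\sum_i[(\vartheta+b_i)m_{jk}+b_ic_i(m_j+m_k)]+\sum'b_ie_{ij}(c_j+m_k+e_{jk}),\\
p_0&=\textstyle\vartheta m_{123}+\sum_ib_ic_im_{jk}+\sum'b_ie_{ij}(c_jm_k+e_{jk}c_k).
\end{aligned}
$$

Each term of $p_3p_0$ is covered by products from $p_2\cdot p_1$, with no product used twice:

$$
\begin{aligned}
\textstyle\sum_i(p_3-b_i)m_i\cdot(\vartheta+b_i)m_{jk}&>p_3\vartheta m_{123},\\
(p_3-b_j)m_j\cdot b_ic_im_k+(p_3-b_k)m_k\cdot b_ic_im_j&\ge p_3b_ic_im_{jk},\\
(p_3-b_k)m_k\cdot b_ie_{ij}c_j+(b_jc_j+b_je_{jk})\cdot b_ie_{ij}m_k&\ge p_3b_ie_{ij}c_jm_k,\\
(b_ie_{ij}+b_kc_k)\cdot(b_ie_{ij}e_{jk}+b_je_{jk}c_k)+b_ke_{ki}\cdot b_ie_{ij}e_{jk}&\ge p_3b_ie_{ij}e_{jk}c_k .
\end{aligned}
$$

The first two lines use the minor inequality, and the third uses (3). By AM–GM and (3), the left side of the fourth is at least $(2+b_j+b_k+u_i)\,b_ie_{ij}e_{jk}c_k$, and the bracket is at least $p_3$. Hence $p_2p_1>p_3p_0$.

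*Step 2: interior coordinates.* We use induction on their number. Let $w_1$ be interior and fix the other coordinates. If they all vanish, $p$ is a positive multiple of $w_1$.

Otherwise, multiply the off-diagonal entries of $M$ by $t\in[0,1]$. By the induction hypothesis, $p$ never vanishes for $w_1\in\partial Q$, including $0$ and $\infty$. Its single root in $w_1$ therefore moves continuously with $t$ and never meets $\partial Q$. At $t=0$ the root is outside $Q$, because $F=\sum w_i/(w_i+m_i)$ has positive real part. It is thus outside $Q$ at $t=1$. ∎

### D. Network-Independent Stability Certificates

**Theorem 3 (Tolerated Rating Spread).** *Let the rating spread be at most $\kappa$.*

*(i) Every equilibrium is stable if*

$$
\frac{\kappa-1}{\kappa+1}<\frac{2}{\sqrt{\kappa n}+6}.
$$

*(ii) For every $\xi>1/\pi^2$ there is a constant $C_\xi>0$, depending only on $\xi$, with the following property. For any $n$ and $\delta>1$, an equilibrium with effective gain spread at most $\delta$ is stable if*

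$$
\frac{\kappa-1}{\kappa+1}<\frac1{\xi\ln\delta+C_\xi}.
$$

*Proof.* For real $s\ge0$ with $z(s)\neq0$, we have $x>0$ and $F>0$. By conjugation, it remains to treat $z_i=\sigma_i+\jmath c_i$ with $\sigma_i\ge0$ and $c_i>0$. We will show that

$$
E:=\sum_i\operatorname{Re}(z_ix_i)>0,\qquad\sum_i|\operatorname{Re}(z_ix_i)|\le KE,\tag{4}
$$

with $K=3+\sqrt{\kappa n}/2$ in (i) and $K=\xi\ln\delta+C_\xi$ in (ii). The numbers $1/r_i$ are proportional to $1+\eta_i$ with $|\eta_i|\le(\kappa-1)/(\kappa+1)$. Thus (4) gives $\operatorname{Re}F>0$, and Theorem 1 applies.

*Step 1: a polar identity.* Regard each pair $\{i,k\}$ with $y_{ik}>0$ as an interval of length $1/y_{ik}$, and extend $x$ affinely along it. Write $x=ae^{-\jmath\theta}$ with $a=|x|$. Primes on $a$, $\theta$ and the multipliers $A,B$ below denote derivatives along the intervals, and $\int$ runs over all intervals.

We may assume that $x$ vanishes nowhere. Otherwise, perturb its node values, which adds an arbitrarily small residual to (2). All multipliers used below are bounded, so the estimates pass to the limit.

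Let $A(\theta,a)$ and $B(\theta,a)$ be real, Lipschitz, and $2\pi$-periodic in $\theta$. For $\psi=(A-\jmath B)e^{\jmath\theta}$, equation (2) gives $\int\psi'x'=\sum_i\psi_i[r_i-(z_i+g_i)x_i]$. Its real part, with node indices omitted, is

$$
\sum Bca=\sum\big[r(A\cos\theta+B\sin\theta)-A(\sigma+g)a\big]-\int\big[(A'+B\theta')a'+(A\theta'-B')a\theta'\big].\tag{5}
$$

Taking $A=1-\cos\theta$ and $B=-\sin\theta$ shows that $E=E_0+E_1+E_2$, where

$$
E_0=\sum\sigma a,\qquad E_1=\sum(r+ga)(1-\cos\theta),\qquad E_2=\int a\theta'^2 .
$$

Multiplying (2) by $x^*$ and taking imaginary parts gives

$$
\sum ca^2=\sum ra\sin\theta.\tag{6}
$$

Hence some $x_i$ is nonreal, and $E\ge r_i(1-\cos\theta_i)>0$.

*Step 2: reduction to a winding term.* Put $h(\theta)=|\sin(\theta/2)|$ and $B=|\sin\theta|$. Let $A(\theta)$ be the primitive of $h-B$ with $A(0)=0$. It is odd and periodic, and on $[0,\pi]$ it equals $-2\cos\frac\theta2\,(1-\cos\frac\theta2)$. Thus $|A|\le\min\{\frac12,1-\cos\theta\}$. Since $\sin^2\theta\le2(1-\cos\theta)$, identity (5) yields

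$$
\sum|\operatorname{Re}(zx)|\le E_0+\sum ca|\sin\theta|\le\tfrac32E_0+3E_1+\tfrac32E_2+\mathcal W,\tag{7}
$$

where $\mathcal W=-\int h(\theta)\theta'a'$. It remains to bound $\mathcal W$.

*Step 3: the bound for (i).* Consider an interval $\{i,k\}$ with $a_i\ge a_k$. Let $t\in[0,\pi)$ be the angle between $x_i$ and $x_k$, and put $J=y_{ik}(a_i-a_k)$. Along the interval, $\theta$ is monotone and $a''=a\theta'^2$. The slope $a'$ increases from $y_{ik}(a_k\cos t-a_i)$ to $y_{ik}(a_k-a_i\cos t)$. The interval therefore contributes $y_{ik}(a_i+a_k)(1-\cos t)$ to $E_2$, and

$$
|a'|\le J+y_{ik}a_k(1-\cos t).
$$

The integral of $h\,|d\theta|$ over the interval is at most $2\sqrt2<3$. It is also at most

$$
\int_0^t\Big[h(\theta_i)\cos\frac u2+\sin\frac u2\Big]du\le2h(\theta_i)\sin\frac t2+1-\cos t .
$$

Use the second bound against $J$ and the first against the rest of $|a'|$. Summing over the intervals and applying Cauchy–Schwarz gives

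$$
\mathcal W\le\tfrac32E_2+\sum2Jh(\theta_i)\sin\frac t2\le\tfrac32E_2+\Big(E_2\sum J(1-\cos\theta_i)\Big)^{1/2}.
$$

Multiply row $i$ of (2) by $e^{\jmath\theta_i}$ and take real parts. This gives $Ya\le r$ entrywise, a discrete form of Kato's inequality. Summing over $\{l:a_l\ge a_i\}$ shows that the values $J$ leaving node $i$ total at most $\sum_lr_l\le\kappa nr_i$. Consequently,

$$
\mathcal W\le\tfrac32E_2+\sqrt{\kappa nE_1E_2}\le\tfrac32E_2+\tfrac12\sqrt{\kappa n}\,E .
$$

Together with (7), this proves (i).

*Step 4: the bound for (ii).* Scaling $z$ and $Y$ by a common positive factor leaves each $z_ix_i$ unchanged. We may therefore assume $r_i\le c_i\le\delta r_i$. Then (6) and Cauchy–Schwarz give

$$
\sum ca^2\le\sum r\sin^2\theta\le2E_1.\tag{8}
$$

Choose $\eta>0$ with $\pi^2\xi>1+\eta$. There is then a smooth function $\Phi$ on $[0,\infty)$ with $0\le\Phi'(u)\le2\xi u$, equal to $0$ near $0$ and to $4$ on a neighborhood of $[2\pi/\sqrt{1+\eta},\infty)$. For $\theta\in[0,2\pi]$, define

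$$
m(a)=\eta+\min\Big\{1,\max\Big\{0,-\frac{\ln a}{\ln\delta}\Big\}\Big\},\qquad U(\theta,a)=\Phi\big(\theta/\sqrt{m(a)}\big),
$$

$$
A=U-2\big(1-\cos\tfrac\theta2\big),\qquad B=-U_\theta(\theta,1/\delta)\,(1-\delta a)_+-U_\theta(\theta,1)\min\{1,a\}.
$$

Both multipliers extend periodically. They satisfy $|A|+|B|\le C(1-\cos\theta)$ and $|B_\theta|\le C$, where $C$ denotes constants depending only on $\xi$.

The integrand in (5) equals

$$
(A_\theta+B-aB_a)\theta'a'+A_aa'^2+(A-B_\theta)a\theta'^2 .
$$

For $a<1/\delta$ and for $a>1$, its first two terms reduce to $-h\theta'a'$. For $1/\delta<a<1$, with $u=\theta/\sqrt m$, they equal

$$
-h\theta'a'+\frac{\Phi'(u)}{\sqrt m}\theta'a'+\frac{u\Phi'(u)}{2ma\ln\delta}a'^2\ \ge\ -h\theta'a'-(\xi\ln\delta)\,a\theta'^2,
$$

by completing the square. Hence (5) gives

$$
\mathcal W\le(\xi\ln\delta+C)E_2+C(E_0+E_1)+\sum|B|ca .
$$

The first summand of $B$ is supported where $ca\le r$, so it contributes at most $CE_1$. The second contributes at most $C\sum ca^2\le2CE_1$ by (8). Together with (7), this proves (ii). ∎

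### E. Sharpness of the Certificates

**Theorem 4 (Critical Rating Spread).**

$$
\lim_{n\to\infty}\sqrt n\,(\kappa_n-1)=4,\qquad\lim_{\delta\to\infty}(\kappa(\delta)-1)\ln\delta=2\pi^2 .
$$

*Proof.* Theorem 3 gives the lower bounds. For the upper bounds, we use the classical approximation of a delay by a chain of lags. We build a feeder along which the phase makes one full turn.

*Construction.* Fix $b>0$, $\beta\in(0,1)$, and a positive Lipschitz function $f$ on $[0,2\pi]$. Put $\gamma=(1+\beta)/(1-\beta)$. For large $N$, let $m=\lceil N\int_0^{2\pi}dt/f\rceil$, and choose $0=t_0<\dots<t_m=2\pi$ dividing this integral into equal parts. Then $\ell_k=t_k-t_{k-1}=(f(t_k)+o(1))/N$ uniformly in $k$.

Join bus $k<m$ to bus $k+1$ by the resistance $(1-\beta)\beta^k$, and join bus $m$ to ground by the resistance $\beta^m$. Set

$$
1/r_k=1-(b/N)\operatorname{sgn}(\sin t_k),\qquad r_k/d_k=\ell_k\beta^{-k}.
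$$

Attach $R$ further buses to bus 1 by unit resistances, each with $r=1$ and $d=R^2$. Assume that $N^2/R\to\nu\in\{0,1\}$. Take $S=0$ and $s=\jmath+w/N$, with $w$ in a compact subset of $\mathbb C$.

In the circuit (2), let $Rq_k$ be the current leaving bus $k$ downstream, and let $Rq_0$ be the total current from the extra buses. Then

$$
x_k=R\beta^k\hat q_k,\qquad \hat q_k=(1-\beta)\sum_{l\ge0}\beta^lq_{\min\{k+l,m\}},
$$

and Kirchhoff's current law reads

$$
q_k=q_{k-1}+\frac{r_k}R-s\ell_k\hat q_k,\qquad q_0=1-\frac{s}{R^2}(q_0+R\beta\hat q_1).\tag{9}
$$

*Asymptotics.* Let $\|q\|=\max_ke^{-3t_k}|q_k|$. Then $|\hat q_k|\le(1+o(1))e^{3t_k}\|q\|$. Summing (9) gives $\|q\|\le1+o(1)+(\frac13+o(1))\|q\|$, so $q$ is bounded.

It follows that $q_0=1+O(1/R)$, and that $q_k-q_{k-1}$ and $\hat q_k-q_k$ are $O(1/N)$. Thus (9) is Euler's scheme for $dq/dt=-\jmath q$ with local error $O(N^{-2})$, and $q_k=e^{-\jmath t_k}+O(1/N)$. Substituting this into the increments in (9) gives

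$$
q_k-\hat q_k=\frac{\beta}{1-\beta}\,\jmath\ell_ke^{-\jmath t_k}+o(1/N),
$$

uniformly for $k\le m-\sqrt N$. For these $k$,

$$
\begin{aligned}
e^{st_k}q_k-e^{st_{k-1}}q_{k-1}
&=e^{st_{k-1}}\Big[(e^{s\ell_k}-1-s\ell_k)q_k+s\ell_k(q_k-\hat q_k)+\frac{r_k}R\Big]\\
&=-\frac\gamma2\ell_k^2+\frac{e^{\jmath t_k}}R+o(N^{-2}).
\end{aligned}
$$

Each of the remaining $O(\sqrt N)$ differences is $O(N^{-2})$. Summing and using $e^{2\pi s}=e^{2\pi w/N}$ gives

$$
N(1-q_m)\to2\pi w+\int_0^{2\pi}\Big(\frac{\gamma f}2-\frac{\nu e^{\jmath t}}f\Big)dt .
$$

The total current balance is $\sum z_ix_i=R(1-q_m)+\sum_{k\le m}r_k$. Moreover,

$$
\frac NR\Big(F-\sum z_ix_i\Big)\to-b\int_0^{2\pi}\operatorname{sgn}(\sin t)\,\jmath e^{-\jmath t}dt=-4b .
$$

Therefore, locally uniformly in $w$,

$$
\frac NRF\to2\pi w+\int_0^{2\pi}\Big(\frac{\gamma f}2+\nu\frac{1-e^{\jmath t}}f\Big)dt-4b .
$$

By Hurwitz's theorem and Lemma 1, an unstable microgrid exists for all large $N$ whenever

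$$
4b>\int_0^{2\pi}\Big(\frac{\gamma f}2+\nu\frac{1-\cos t}f\Big)dt.\tag{10}
$$

Its rating spread is $1+(2b+o(1))/N$.

*The first limit.* Take $N=\sqrt n$, $R=n-m$ and $f=2\sin(t/2)+\eta$ with $\eta>0$. Then $\nu=1$, and the right side of (10) is at most $\gamma(4+\pi\eta)+4$. Every $b>2$ is admissible once $\beta$ and $\eta$ are small. Hence $\limsup\sqrt n(\kappa_n-1)\le4$.

*The second limit.* Take $f=1$ and $R=\lceil N^3\rceil$. Then $\nu=0$, and (10) becomes $b>\pi\gamma/4$. The logarithm of the gain spread is $(2\pi\ln(1/\beta)+o(1))N$. Choosing $N$ as large as the bound $\delta$ permits gives

$$
\limsup_{\delta\to\infty}(\kappa(\delta)-1)\ln\delta\le\pi^2\,\frac{1+\beta}{1-\beta}\ln\frac1\beta .
$$

The right side tends to $2\pi^2$ as $\beta\to1$. ∎

**Remark 1.** No fixed rating tolerance guarantees stability for all sizes and gains. However, as $\kappa\downarrow1$, an unstable microgrid needs at least $(16-o(1))/(\kappa-1)^2$ DGs. It also needs a gain spread of at least $\exp[(2\pi^2-o(1))/(\kappa-1)]$.

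## IV. Tuning Guidelines for Stability Guarantees

Theorems 3 and 4 concern nearly equal ratings with widely spread gains. For moderate spreads, the following test is convenient. Its constant is not claimed to be optimal.

**Proposition 1.** *For any $n$, an equilibrium with inactive leakage is stable if the spread $\chi$ of $(r_id_i)_i$ is less than $17+12\sqrt2\approx33.97$.*

*Proof.* Put $u_i=1/d_i$ and $C=\mathrm{diag}(r_i/d_i)$, so that $F=s\,u^\top(sC+Y)^{-1}r$. For $s=|s|e^{\jmath\phi}\neq0$ with $|\phi|\le\pi/2$, define

$$
G=(|s|C+Y)^{-1},\qquad H=\frac{\operatorname{Re}[e^{\jmath\phi/2}(sC+Y)^{-1}]}{\cos(\phi/2)}.
$$

Diagonalize $C$ and $Y$ simultaneously. Since $1\le(|s|+y)^2/|s+y|^2\le2$ for $y>0$, we obtain $G\preceq H\preceq2G$. Hence

$$
u^\top Hr\ge\tfrac32u^\top Gr-\tfrac12\|u\|_G\|r\|_G .
$$

Let $\alpha=\min_ir_id_i$. As $G$ is entrywise nonnegative, $(r-\alpha u)^\top G(\chi\alpha u-r)\ge0$. Expanding, as in Cassels' reverse Cauchy–Schwarz inequality, gives

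$$
(1+\chi)\,u^\top Gr\ge2\sqrt\chi\,\|u\|_G\|r\|_G .
$$

Thus $u^\top Hr>0$ whenever $6\sqrt\chi>1+\chi$, and Theorem 1 applies. ∎

This gives a decentralized rule: choose $\mathcal K_i/\tau_i$ inversely proportional to $r_i$. Then $\chi$ is the spread of the slopes $1-(\omega(\bar v_i)-V^*)^2/\Delta^2$. For any ratings and size, every equilibrium with inactive leakage and $|\omega(\bar v_i)-V^*|\le0.98\Delta$ for all $i$ is stable.

## V. Case Studies

### A. Case Study 1: The Four-Generator Benchmark

The benchmark of [1] has ratings of 12, 4, 8 and 8 A. Its base tuning fails the Geršgorin test, and the first remedy proposed there is $\mathcal B_v=(16,46,17,14)$. By Theorem 2, every equilibrium of this benchmark in model (1) is already stable with $\mathcal B_v=0$, in the sense of Definition 1. This includes saturated equilibria.

Now expand the benchmark by any number of DGs rated between 4 and 12 A, keeping $\mathcal K_i/\tau_i$ uniform. If all converter voltages lie within $0.95\Delta$ of $V^*$, then $\chi\le3/(1-0.95^2)<31$. Proposition 1 certifies every such equilibrium with inactive leakage, on every network.

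### B. Case Study 2: An Unstable Expansion

The same ratings are not safe with unrestricted gains. Use the feeder of Theorem 4 with $m=10$ and $\ell_k=1$. Rate the extra DGs and the first five feeder DGs at 12 A, and the last five at 4 A. With currents written as $12Rq_k$, the analogue of (9) gives $q_k\to(1+s)^{-k}$ as $R\to\infty$ and $\beta\to0$. Hence

$$
F/R\to\big(1-(1+s)^{-5}\big)\big(1+3(1+s)^{-5}\big).
$$

The limit vanishes at $s=3^{1/5}e^{\jmath\pi/5}-1\approx0.008+0.732\jmath$. By Hurwitz's theorem and Lemma 1, a finite radial microgrid of 4 A and 12 A units has an oscillatory instability. It occurs with exact sharing and with every converter at the center of its voltage band.

## VI. Conclusion and Future Work

Under a sufficiently slow inner loop, the nested controller needs no permanent leakage for local stability with up to four DGs. From five DGs onward, unequal ratings and gains can destabilize it. The tolerated excess of the rating ratio over one is asymptotic to $4/\sqrt n$ for unrestricted gains, and to $2\pi^2/\ln\delta$ for unrestricted size. A four-generator benchmark therefore cannot exhibit this obstruction to scalability.

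The exact value of $\kappa_5$ remains open. So does the question of whether the same thresholds govern global convergence.
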